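\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SK}{\mathsf{SK}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\title{Learning the Sherrington--Kirkpatrick Model\\ up to Inverse Temperature $(\log n)^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how to recover the couplings and the Gaussian external field of the Sherrington--Kirkpatrick (SK) model from independent samples. Chandrasekaran and Klivans showed that $\exp(O(\beta^2+\beta\sqrt{\log n}))\cdot\poly(n)$ samples suffice at inverse temperature $\beta$, which is polynomial for $\beta=O(\sqrt{\log n})$.

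For $\beta\le\log n$ we improve this to $\exp(O(\beta(\log n)^{1/3}))\cdot\poly(n)$, on all but an arbitrarily small fraction of instances. Parameter recovery therefore takes polynomial time for $\beta=O((\log n)^{2/3})$. We also show that beyond $\sqrt{\log n}$, every algorithm with polynomially many samples fails on an $n^{-o(1)}$ fraction of instances.

The main ingredient is a multiple-valley theorem with no dependence on the dimension: a free energy cost of $K$ is enough to spread the Gibbs measure over configurations with mutual overlap $O(1/K)$.
\end{abstract}

\section{Introduction}
This paper concerns parameter recovery for Ising models. A symmetric matrix $A$ with zero diagonal and a vector $h\in\R^n$ define the distribution
\[
D_{A,h}(x)\propto\exp\Bigl(\sum_{i<j}A_{ij}x_ix_j+\sum_ih_ix_i\Bigr),\qquad x\in\{\pm1\}^n .
\]
The learner receives independent samples and must estimate every entry of $A$ and $h$. The Sparsitron algorithm of Klivans and Meka \cite{KM} does so with a number of samples exponential in the width $\max_i(\|A_i\|_1+|h_i|)$.

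\subsection{The SK Model and the Barrier at $\sqrt{\log n}$}
In the model $\SK(\beta)$, the entries $A_{ij}\sim\mathcal N(0,\beta^2/n)$ for $i<j$ and $h_i\sim\mathcal N(0,1)$ are independent. Its width is of order $\beta\sqrt n$, so the worst-case bound is far from polynomial. Gaitonde and Mossel \cite{GM} obtained polynomial-time recovery at high temperature. Chandrasekaran and Klivans \cite{CK} went past the phase transition: with probability $1-O(1/n)$ over the instance, Sparsitron reaches accuracy $\epsilon$ from $\exp(O(\beta^2+\beta\sqrt{\log n}))\cdot\poly(n,1/\epsilon)$ samples. To our knowledge, $\beta=O(\sqrt{\log n})$ is still the largest range in which polynomial-time parameter recovery is known.

There is a natural reason to expect this range to be the true one. The local fields $A_i\cdot x+h_i$ have Gaussian tails on the scale $\beta$, so the largest should have size $\beta\sqrt{\log n}$. A spin disagrees with such a field with probability $\exp(-\Omega(\beta\sqrt{\log n}))$, and one cannot estimate the parameters of a spin that is never seen to flip.

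\subsection{Our Results}
This reasoning misses the fact that a spin may be frozen in the dominant state and free in another. We show that the other states appear often enough to be useful.

\begin{theorem}\label{thm:main}
Let $0<\beta\le\log n$ and $\epsilon,\delta\in(0,1)$. With probability $1-\delta-O(1/n)$ over $D_{A,h}\sim\SK(\beta)$, the following holds. Given
\[
N=\exp\bigl(O(\beta(\log n)^{1/3}/\delta)\bigr)\cdot\poly(n,1/\epsilon)
\]
samples, Sparsitron runs in time $O(n^2N)$ and, with probability $1-1/n$, returns $\widehat A,\widehat h$ with $\max_{i,j}|\widehat A_{ij}-A_{ij}|\le\epsilon$ and $\max_i|\widehat h_i-h_i|\le\epsilon$. All implied constants are absolute.
\end{theorem}

\begin{corollary}
If $\beta=O((\log n)^{2/3})$, the parameters of $\SK(\beta)$ can be recovered in time $\poly(n,1/\epsilon)$ on $99\%$ of instances. If $\beta=o((\log n)^{2/3})$, this holds on a $1-o(1)$ fraction of instances.
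\end{corollary}

Our exceptional set of instances is larger than the $O(1/n)$ of \cite{CK}. Some such loss is necessary.

\begin{theorem}\label{thm:lower}
There are constants $\beta_0,C$ such that for $\beta_0\le\beta\le\log n$ and large $n$, every estimator $\widehat h_1$ that uses $N$ samples has $\Pr[|\widehat h_1-h_1|>1/3]>1/3$ on a set of instances of probability at least $\exp(-C(1+\beta^{-1}\log N)^2)$.
\end{theorem}

For $N=\poly(n)$, this probability is $n^{-o(1)}$ when $\beta=\omega(\sqrt{\log n})$ and a constant when $\beta=\log n$. So $\sqrt{\log n}$ is the exact threshold if one insists on probability $1-O(1/n)$, but typical instances remain learnable well beyond it.

Theorem~\ref{thm:main} rests on the following structural result.

\begin{theorem}\label{thm:valley}
There are constants $\beta_0,C$ such that the following holds for large $n$, $\beta_0\le\beta\le\log n$ and $1\le\lambda\le\beta$. For $D\sim\SK(\beta)$, let $\nu_\lambda$ be the distribution minimizing $\KL(\nu\|D)+\frac{\beta\lambda}{2n}\|\E_{x\sim\nu}x\|_2^2$. Then
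\[
\E_D\,\E_{x,y\sim\nu_\lambda}\frac{|x\cdot y|}{n}\le\frac{C}{\sqrt\lambda}
\qquad\text{and}\qquad
\E_D\,\KL(\nu_\lambda\|D)\le C\beta\sqrt\lambda .
\]
\end{theorem}

We expect $(\log n)^{2/3}$ to be the threshold for typical instances, but we do not prove a matching lower bound. Our proof uses both the complete graph and the Gaussian field. It does not cover zero field, general graphs or higher-order models, which \cite{CK} also treat.

\subsection{Related Work}
Efficient learning of bounded-width Ising models was developed in \cite{Bre,VMLC,KM}. Anari et al.\ \cite{AJKPV} learn the SK model in total variation for $\beta<1/4$. The works closest to ours are \cite{GM,CK}, and our reduction from squared loss to parameter error adapts theirs.

Chatterjee \cite{Cha} derived multiple valleys from disorder chaos; see also \cite{DEZ,CHL}. Those results find nearly orthogonal states within energy $o(n)$ or $\epsilon n$ of the optimum, whereas we need energy $o(\sqrt{\log n})$. Aronow and Lopatto \cite{ALb} identify the limiting overlap array at fixed temperature. We need rates that remain valid as $\beta$ grows with $n$.

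We rely on two recent preprints. Lopatto \cite{Lop} proves full replica symmetry breaking at zero field, and Aronow and Lopatto \cite{ALa} give estimates on the Parisi measure that are uniform in $\beta$. Fact~\ref{fact:parisi} lists what we use. We also take from \cite{ALa} the idea of combining gauge symmetry with log-concavity of the disorder given a sample. Appendix~\ref{app:parisi} uses the Guerra--Talagrand bound \cite{Gue,Tal,Pan} and a version of incremental message passing \cite{Mon,Sel}, analyzed by Gaussian conditioning as in \cite{Bol}.

\section{Preliminaries}
Throughout, $c,C>0$ are absolute constants that may change from line to line, and $\lesssim$ and $\asymp$ hide such constants. For $\beta\le\beta_0$, Theorem~\ref{thm:main} follows from \cite{CK}. We therefore assume that $n$ is large and $\beta_0\le\beta\le\log n$, and we put $\tau=1/\beta$. A quantity is \emph{negligible} if it is $O(n^{-c})$, and $\simeq$ denotes equality up to a negligible error. Such errors are smaller than every fixed power of $\tau$.

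Let $J$ be a GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. Taking $A_{ij}=\beta J_{ij}$ for $i\ne j$, the model is $D(x)\propto\exp(\frac\beta2x^TJx+h\cdot x)$. Lipschitz constants always refer to the underlying standard Gaussians. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The bracket $\av{\cdot}_\nu$ averages over independent $x,y\sim\nu$, and
\[
R=\frac{x\cdot y}{n},\qquad m_\nu=\av{x}_\nu,\qquad M_\nu=\frac{\av{xx^T}_\nu}{n},\qquad
F(\sigma)=\frac\tau n\,\E\log\sum_xe^{\beta(\frac12x^TJx+\sigma h\cdot x)} .
\]
Our model has field strength $\sigma=\tau$. Let $\sig(u)=1/(1+e^{-u})$.

\begin{fact}[\cite{KM}]\label{fact:sparsitron}
Suppose $X\in\{\pm1\}^n$ and $\Pr[Y=1\mid X]=\sig(w\cdot X)$ with $\|w\|_1\le W$. From $N=O(W^2\eta^{-2}\log(n/\eta))$ samples and in time $O(nN)$, Sparsitron finds $\widehat w$ with $\E(\sig(w\cdot X)-\sig(\widehat w\cdot X))^2\le\eta$, with probability $1-n^{-2}$. Also, $|\sig(u)-\sig(v)|\ge e^{-|u|-3}\min(1,|u-v|)$ for all $u,v$.
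\end{fact}

\begin{fact}[Entropy inequalities]\label{fact:kl}
We have $\av{f}_\nu\le\KL(\nu\|\mu)+\log\av{e^f}_\mu$. If $\nu(E)\ge1/2$, then
$\log(1/\mu(E))\le\KL(\nu(\cdot\mid E)\|\mu)\le2\KL(\nu\|\mu)+2$.
\end{fact}

\begin{fact}[\cite{Led}]\label{fact:conc}
If $g$ has a log-concave density with respect to the standard Gaussian measure and $f$ is $L$-Lipschitz, then $\Pr[|f(g)-\E f(g)|>t]\le2e^{-t^2/2L^2}$.
\end{fact}

\begin{fact}[\cite{EYY}]\label{fact:goe}
With probability $1-n^{-10}$, every eigenvalue of $J$ is within a negligible distance of the corresponding quantile of the semicircle law on $[-2,2]$.
\end{fact}

\section{Learning the SK Model}
We first recall the earlier analysis and then deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:valley}. Write $\ell_i(x)=A_i\cdot x+h_i$ for the local field.

\subsection{The Analysis of Chandrasekaran and Klivans}
Given the other spins, $x_i=1$ with probability $\sig(2\ell_i(x))$, so Sparsitron can be run at each site. By \cite{GM}, its error bound gives parameter recovery at a cost of $e^{O(B)}$ if each $|\ell_i|$ is at most $B$ with probability $3/4$. In \cite{CK} this is verified for $B=O(\beta^2+\beta\sqrt{\log n})$ by comparing $D$ with the model in which spin $i$ is disconnected.

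For the same cost, it suffices that each pair of local fields be at most $B$ with probability $e^{-O(B)}$. We may therefore look for small fields under any distribution at relative entropy $O(B)$ from $D$. Averaging over states with overlap $\alpha$ reduces the Gaussian fluctuations of a local field by a factor $\sqrt\alpha$, and by Theorem~\ref{thm:valley} it costs relative entropy $O(\beta/\alpha)$. Balancing $\beta\sqrt{\alpha\log n}$ against $\beta/\alpha$ gives $\beta(\log n)^{1/3}$.

\subsection{Learning Beyond $\sqrt{\log n}$}
\begin{lemma}\label{lem:fields}
Let $B=C\beta(\log n)^{1/3}/\delta+C\log n$. With probability $1-\delta-O(1/n)$, there is a distribution $\mu$ with $\KL(\mu\|D)\le B$ and $\av{|\ell_i|}_\mu\le B$ for every $i$.
\end{lemma}
\begin{proof}
\emph{Step 1: the distribution.} Let $\lambda=\min(\beta,(\log n)^{2/3})$ and $\nu=\nu_\lambda$. Let $\mu$ be $\nu$ conditioned on the set of $x$ with $\E_{y\sim\nu}|R|\le2\av{|R|}_\nu$. This set has mass at least $1/2$. The nonzero eigenvalues of $M_\mu$ are those of the kernel $R$ on $L^2(\mu)$, whose absolute row sums are at most $4\av{|R|}_\nu$. By Theorem~\ref{thm:valley}, Markov's inequality and Fact~\ref{fact:kl}, with probability $1-\delta/2$,
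\begin{equation}\label{eq:mu}
\|M_\mu\|\le\alpha:=\frac{C}{\delta\sqrt\lambda},\qquad \KL(\mu\|D)\le\frac{C\beta\sqrt\lambda}{\delta}.
\end{equation}
It remains to deal with the dependence of $\mu$ on the $i$th row of $J$.

\emph{Step 2: a fresh row.} Let $s=(\log n)^{1/4}$, let $g\sim\mathcal N(0,I/n)$ be independent of $D$, and put $\omega=\tau\E_g\log\av{e^{\beta s|g\cdot x|}}_D\ge0$. The function $\Lambda(g)=\tau\log\av{e^{\beta sg\cdot x}}_D$ is $s$-Lipschitz, so
\[
\omega\le1+\E_g\max(\Lambda(g),\Lambda(-g))\le\E_g\Lambda+Cs .
\]
By convexity of $F$ and Lemma~\ref{lem:free} below,
\[
\E\Lambda=n\bigl[F(\sqrt{\tau^2+s^2/n})-F(\tau)\bigr]\le\frac{s^2}{2\tau}\cdot\frac{F(2\tau)-F(\tau)}{\tau}\lesssim s^2 .
\]
Hence $\omega\lesssim s^2/\delta$ with probability $1-\delta/2$.

\emph{Step 3: disconnecting a spin.} Let $z_i=\sum_{j\ne i}J_{ij}x_j$, and let $D^i$ be the model with $h_i$ and all couplings of spin $i$ set to zero. Then $dD/dD^i=e^{x_i\ell_i}/Z_i$, where $Z_i=\av{\cosh\ell_i}_{D^i}\ge1$. Put
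\[
V_i=\frac\tau s\log\av{e^{\beta s|z_i|}}_{D^i},\qquad \bar V_i=\E[V_i\mid D^i].
\]
The marginal of $D$ on the spins other than $i$ is at least $1/Z_i$ times that of $D^i$. By Jensen's inequality, deleting the term $g_ix_i$ can only decrease $\omega$. Thus $s\bar V_i\le\omega+\tau\log Z_i$.

Since $V_i$ is $1$-Lipschitz in row $i$, with probability $1-O(1/n)$ we have, for all $i$, both $|h_i|\le Cs^2$ and
\[
\tau\log Z_i\le\tau|h_i|+V_i\le\bar V_i+Cs^2 .
\]
As $s\ge2$, it follows that $\bar V_i\lesssim s/\delta$ for all $i$.

\emph{Step 4: the local fields.} Define
\[
T_i=\sup_{\pi:\ \|M_\pi\|\le\alpha}\Bigl[\av{|z_i|}_\pi-\frac\tau s\KL(\pi\|D^i)\Bigr].
\]
Fact~\ref{fact:kl} gives $T_i\le V_i$. Given $D^i$, the function $T_i$ is $\sqrt\alpha$-Lipschitz in row $i$. So with probability $1-O(1/n)$, $T_i\le\bar V_i+C\sqrt{\alpha\log n}$ for all $i$. Take $\pi=\mu$, and note that $\KL(\mu\|D^i)\le\KL(\mu\|D)+\beta\av{|z_i|}_\mu+|h_i|$. Absorbing the term $\av{|z_i|}_\mu/s$ and using \eqref{eq:mu}, we obtain
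\[
\av{|\ell_i|}_\mu\lesssim\frac{\beta(s+\sqrt\lambda)}{\delta}+\beta\sqrt{\alpha\log n}+s^2
\lesssim\frac{\beta(\log n)^{1/3}}{\delta}+\frac{\beta^{3/4}\sqrt{\log n}}{\sqrt\delta}.
\]
The last term is at most $(\beta(\log n)^{1/3}/\delta)^{3/4}(\log n)^{1/4}$, so Young's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the event of Lemma~\ref{lem:fields}. Assume also that all $|A_{ij}|\le1$ and all $|h_i|\le n$, which fails with probability $O(1/n)$. Apply Fact~\ref{fact:sparsitron} at each site, with a constant feature and $W=O(n)$. This gives $\widehat\ell_i(x)=\widehat A_i\cdot x+\widehat h_i$ with squared loss at most $\eta$.

For $i\ne j$, the set $E_{ij}=\{x:|\ell_i|,|\ell_j|\le4B\}$ has $\mu$-mass at least $1/2$. So $D(E_{ij})\ge e^{-2B-2}$ by Fact~\ref{fact:kl}. For $x\in E_{ij}$, let $x'$ be $x$ with spin $j$ flipped. Then $D(x')\ge e^{-8B}D(x)$ and $|\ell_i(x')|\le4B+2$. At one of $x,x'$ we have $|\widehat\ell_i-\ell_i|\ge|\widehat A_{ij}-A_{ij}|$. Summing over $E_{ij}$ gives
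\[
\eta\ge e^{-CB}\min(1,|\widehat A_{ij}-A_{ij}|)^2 .
\]
Similarly, some $x\in E_{ij}$ satisfies $\eta\ge e^{-CB}\min(1,|\widehat\ell_i(x)-\ell_i(x)|)^2$. With $\eta=e^{-CB}(\epsilon/n)^2$, all these errors are at most $\epsilon/n$, and hence $|\widehat h_i-h_i|\le\epsilon$. The number of samples is $e^{O(B)}\poly(n,1/\epsilon)$.
\end{proof}

\section{Nearly Orthogonal States}
We now prove Theorem~\ref{thm:valley}. We first show that the susceptibility of $D$ is close to $1$. This implies that a tiny resampling of $h$ decorrelates the samples, and in turn that a sample has little weight on the top eigenvectors of $J$. Finally, a resolvent identity bounds the mean of $\nu_\lambda$ in terms of that weight.

\subsection{Free Energy Estimates, Concentration and Integration by Parts}
Let $\Par$ be the zero-field Parisi value, normalized like $F$. The next two lemmas are proved in Appendix~\ref{app:parisi}.

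\begin{lemma}\label{lem:free}
$F(\sigma)\le\Par+\sigma^2/2+C\sigma^4$ for all $\sigma$, and $F(\tau)\ge\Par+\tau^2/2-C\tau^3$.
\end{lemma}

\begin{lemma}\label{lem:pairs}
With probability $1-e^{-n^{3/4}}$ over $(J,h)$ and independent $x,y\sim D$,
\[
R\ge-C\sqrt\tau\qquad\text{and}\qquad x^TJy/n\le2R-c|R|^3+C\tau^{3/2}.
\]
\end{lemma}

For $\theta\in[\tau,2]$, put $z=2+\theta^2/(1+\theta)$ and $G=f(J)$. Here $f$ is smooth, $f(u)=1/(z-u)$ for $u\le(2+z)/2$, $0<f\lesssim\theta^{-2}$ and $|f'|\lesssim\theta^{-4}$. Then $G=(z-J)^{-1}$ outside an event of probability $e^{-n^{3/4}}$, which contributes negligibly to all expectations below. On the event of Fact~\ref{fact:goe},
\begin{equation}\label{eq:traces}
\frac{\tr G}{n}\simeq\frac1{1+\theta},\qquad\frac{\tr G^2}{n}\simeq\frac1{(1+\theta)^2-1}.
\end{equation}
Define the deterministic numbers
\[
\chi=\beta\,\E\frac{\av{h\cdot x}_D}{n},\qquad b=\beta\,\E\frac{\av{h^TGx}_D}{n},\qquad a=\E\frac{\av{x^TGx}_D}{n}.
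\]

\begin{lemma}\label{lem:conc}
With probability $1-e^{-n^{3/4}}$ over $(J,h)$ and $x\sim D$, we have $\beta h\cdot x/n\simeq\chi$, $\beta h^TGx/n\simeq b$ and $x^TGx/n\simeq a$.
\end{lemma}
\begin{proof}
For a diagonal sign matrix $O$, the map $(J,h,x)\mapsto(OJO,Oh,Ox)$ preserves the joint law and the three quantities. We may therefore condition on $x=\mathbf 1$. Then $(J,h)$ has density $2^nD(\mathbf 1)$ with respect to its Gaussian law. This density is log-concave because the log partition function is convex.

In the three quantities, replace $h$ by its projection onto the ball of radius $2\sqrt n$. This changes them with probability at most $e^{-cn}$. Since $\|f(J)-f(J')\|_F\le\|f'\|_\infty\|J-J'\|_F$, they are now $\poly(\beta)/\sqrt n$-Lipschitz. Apply Fact~\ref{fact:conc} with $t=n^{-1/10}$.
\end{proof}

Lemmas~\ref{lem:pairs} and~\ref{lem:conc} persist, with superpolynomially small failure probability, when $x$ and $y$ are drawn from any random distributions bounded by $e^{n^{2/3}}D$. We use this without further comment.

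Fix $0\le\lambda\le\beta$, so that $\nu_0=D$ is included. Write $m,M$ for $m_{\nu_\lambda},M_{\nu_\lambda}$, and let $S=\frac\beta n\nabla_hm$. The strictly convex problem defining $\nu_\lambda$ has the solution
\[
\nu_\lambda(x)\propto D(x)e^{-\beta\lambda m\cdot x/n},\qquad\text{so that}\qquad\nu_\lambda\le e^{2\beta\lambda}D .
\]
By the implicit function theorem, $\nu_\lambda$ is smooth in $(J,h)$ with bounded derivatives, and $S=S^\circ(I+\lambda S^\circ)^{-1}$ for $S^\circ=\frac\beta n\mathrm{Cov}_{\nu_\lambda}(x)$. Together with Gaussian integration by parts in $h$, this gives
\begin{equation}\label{eq:S}
S\succeq0,\qquad\lambda\|S\|\le1,\qquad\E\tr(GS)=\beta\,\E\,h^TGm/n\simeq b .
\end{equation}
For $\lambda=0$ the last relation is exact, so $b\ge0$.

Let $\partial_{ij}$ be the derivative in $J$ in the direction $e_ie_j^T+e_je_i^T$, so that $\E[J_{ij}\varphi]=\frac1n\E[\partial_{ij}\varphi]$ for all $i,j$. Let $\Omega$ be the log partition function minus the minimum value that defines $\nu_\lambda$. The envelope theorem gives $\partial_{h_k}\Omega=m_k$ and $\partial_{ij}\Omega=\beta nM_{ij}$. Hence $\partial_{ij}m_k=\beta n\,\partial_{h_k}M_{ij}$, and integrating by parts in $h_k$ yields
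\begin{equation}\label{eq:transfer}
\tfrac1n\E[\varphi\,\partial_{ij}m_k]=\beta\,\E\bigl[M_{ij}(h_k\varphi-\partial_{h_k}\varphi)\bigr].
\end{equation}

Finally, let $w$ be either $m$ or $h$. Write $z\,m^TGw=m\cdot w+m^TJGw$ and integrate by parts in $J$. The derivatives that fall on $G$ contribute $\frac{\tr G}{n}m^TGw+\frac1nm^TG^2w$. Since $z-\frac1{1+\theta}=1+\theta$, we get
\begin{equation}\label{eq:res}
(1+\theta)\,\E\frac{m^TGw}{n}\simeq\E\frac{m\cdot w}{n}+\frac1{n^2}\sum_{i,j}\E\bigl[(\partial_{ij}m_i)(Gw)_j+m_i(G\,\partial_{ij}w)_j\bigr].
\end{equation}

\subsection{The Susceptibility Is Close to One}
The next lemma is a finite-size form of a property predicted in the physics literature \cite{PT}.

\begin{lemma}\label{lem:chi}
$|\chi-1|\lesssim\tau$. Moreover, there is a constant $C_1\ge1$ such that $1+\theta-\chi\asymp\theta$ and $b\asymp1/\theta$ whenever $C_1\tau\le\theta\le1$.
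\end{lemma}
\begin{proof}
Take $\lambda=0$ and $w=h$ in \eqref{eq:res}. By \eqref{eq:transfer} and Lemma~\ref{lem:conc}, the last term is $\frac\beta n\E[h^TMGh-\tr(MG)]\simeq\tau\chi b$. Thus
\begin{equation}\label{eq:b}
(1+\theta-\chi)\,b\simeq\chi ,
\end{equation}
and the second claim follows from the first.

Jensen's inequality gives $F(0)\ge F(\tau)-\tau^2\chi$, so $\chi\ge1/3$ by Lemma~\ref{lem:free}. Since $b\ge0$, taking $\theta=\tau$ in \eqref{eq:b} gives $\chi\le1+\tau$.

For the lower bound we may assume $\chi\le1/(1+\tau)$. Choose $\theta=1/\chi-1\in[\tau,2]$. Then $z-2=(1-\chi)^2/\chi$ and $b\simeq\chi^2/(1-\chi^2)$. Set
\[
L=\lambda_{\max}(J)I-J,\qquad v=Gh,\qquad J'=J+\frac{Lvv^TL}{v^TLv}.
\]
We have $(2-J)v=h-(z-2)Gh$. So Lemma~\ref{lem:conc}, \eqref{eq:traces} and the independence of $h$ and $J$ give, with high probability,
\[
\frac{x^TLv}{n}\simeq\frac{2\tau\chi^2}{1+\chi},\qquad\frac{v^TLv}{n}\simeq\frac{2\chi^2}{1+\chi},\qquad\frac{x^T(J'-J)x}{2n}\simeq\frac{\tau^2\chi^2}{1+\chi}.
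\]
The matrix $J'-J$ has rank one, and $J\preceq J'\preceq\lambda_{\max}(J)I$ by Cauchy--Schwarz. Let $J''$ have the eigenvectors of $J'$ and the eigenvalues of $J$, in the same order. Interlacing and Fact~\ref{fact:goe} show that $\|J'-J''\|$ is negligible with high probability. The law of $(J,J')$ is invariant under simultaneous orthogonal conjugation, so $J''$ is a GOE matrix.

By Jensen's inequality under $D$,
\[
\log\sum_xe^{\frac\beta2x^TJ'x}\ge\log\sum_xe^{\frac\beta2x^TJx+h\cdot x}+\Bigl\langle\frac\beta2x^T(J'-J)x-h\cdot x\Bigr\rangle_D .
\]
Multiply by $\tau/n$, replace $J'$ by $J''$ on the left, and use concentration of both free energies. Up to a negligible error, $F(0)\ge F(\tau)-\tau^2\chi/(1+\chi)$. Lemma~\ref{lem:free} now gives $\frac12-\frac\chi{1+\chi}\lesssim\tau$, that is, $1-\chi\lesssim\tau$.
\end{proof}

\subsection{Chaos in the External Field}
In this subsection $\lambda=0$. Realize $h$ as the value at time $1$ of a standard Brownian motion in $\R^n$. Let $\mathcal F_t$ be generated by $J$ and the path up to time $1-t\beta^2/n$, so that $\mathcal F_t$ shrinks as $t$ grows. Let $m_t,M_t,S_t$ be the conditional expectations of $m,M,S$ given $\mathcal F_t$. By It\^o's formula, for any matrix $K$ depending only on $J$, the process $Km_s/\sqrt n$ is a continuous martingale as $s$ decreases from $t$ to $0$, with quadratic variation
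\begin{equation}\label{eq:qv}
\int_0^t\|KS_s\|_F^2\,ds .
\end{equation}

\begin{lemma}\label{lem:chaos}
$\E|m_t|^2/n\lesssim t^{-1/3}$ and $\E\|M_t\|_F^2\lesssim t^{-2/3}$ for $0<t\le\beta^{3/2}$.
\end{lemma}
\begin{proof}
Let $h'$ be a conditionally independent copy of $h$ given $\mathcal F_t$. It has correlation $\varrho=1-t\beta^2/n$ with $h$. Let $D'$ be the model with parameters $(J,h')$, and let $m'$ be its mean. Except with probability $e^{-cn}$, we have $D'\le e^{2\|h-h'\|_1}D\le e^{n^{2/3}}D$.

Draw $x\sim D$ and $y\sim D'$. Put $\phi(t)=\E|m_t|^2/n=\E R$ and $\rho=(\E|R|^3)^{1/3}$. Then $\E\|M_t\|_F^2=\E R^2\le\rho^2$. By \eqref{eq:qv}, $-\phi'(t)=\E\|S_t\|_F^2$, which is nonincreasing in $t$.

Integrate by parts in $J$, use the symmetry between $h$ and $h'$, and apply \eqref{eq:transfer}:
\[
\E\frac{x^TJy}{n}=\frac2{n^2}\sum_{i,j}\E[m'_j\,\partial_{ij}m_i]
=2\,\E\Bigl[\frac{\beta h\cdot x}{n}R\Bigr]-2\varrho\,\E\tr(M_tS_t).
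\]
By Lemmas~\ref{lem:pairs}, \ref{lem:conc} and~\ref{lem:chi},
\[
c\rho^3-C\tau\rho-C\tau^{3/2}\le\E\tr(M_tS_t)\le\rho\,|\phi'(t)|^{1/2}.
\]
Therefore
\begin{equation}\label{eq:ode}
\phi(t)\le\rho\le C\bigl(|\phi'(t)|^{1/4}+\sqrt\tau\bigr).
\end{equation}
If $\phi(t)\ge2C\sqrt\tau$, then $-\phi'\gtrsim\phi^4$ on $(0,t]$, and integrating gives $\phi(t)\lesssim t^{-1/3}$. Otherwise the same bound holds because $\sqrt\tau\le t^{-1/3}$. Finally, $|\phi'(t)|\le2\phi(t/2)/t\lesssim t^{-4/3}$, so \eqref{eq:ode} gives $\rho\lesssim t^{-1/3}$.
\end{proof}

The trivial bound on $a$ is $O(\theta^{-2})$. Chaos improves it.

\begin{lemma}\label{lem:a}
$a\lesssim\theta^{-3/2}$ for $C_1\tau\le\theta\le1$.
\end{lemma}
\begin{proof}
Let $t=\theta^{-3/2}\le\beta^{3/2}$ and $|v|_G=(v^TGv/n)^{1/2}$. By Lemma~\ref{lem:conc},
\[
\sqrt a\simeq\E|x|_G\le\E|x-m|_G+\E|m-m_t|_G+\E|m_t|_G .
\]
The first term is at most $\sqrt{\tau b}\lesssim1$ by \eqref{eq:S}. The third is $O(\theta^{-1}t^{-1/6})=O(\theta^{-3/4})$ by Lemma~\ref{lem:chaos}.

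For the second term, let $g$ be the normalized Brownian increment after time $1-s\beta^2/n$. Integration by parts gives $S_s=(ns)^{-1/2}\E[xg^T\mid\mathcal F_s]$, so $\|S_s\|\le(\|M_s\|/s)^{1/2}$ by Cauchy--Schwarz. Let $Y=\sup_{0<s\le t}(s/t)^{1/2}\|M_s\|$. Doob's inequality on dyadic intervals and Lemma~\ref{lem:chaos} give
\[
\E Y\lesssim\sum_{j\ge0}2^{-j/2}(2^{-j}t)^{-1/3}\lesssim t^{-1/3}.
\]
With $K=G^{1/2}$, the quadratic variation \eqref{eq:qv} is at most
\[
\int_0^t\|S_s\|\tr(GS_s)\,ds\le\sqrt Y\int_0^tt^{1/4}s^{-3/4}\tr(GS_s)\,ds .
\]
The last integral has mean $4b\sqrt t$. The Burkholder--Davis--Gundy inequality in $L^1$, whose constant does not depend on the dimension, and Cauchy--Schwarz now give
\[
\E|m-m_t|_G\lesssim\bigl(\E\sqrt Y\cdot b\sqrt t\bigr)^{1/2}\lesssim t^{1/6}\theta^{-1/2}=\theta^{-3/4}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valley}}
Let $p=\E\av{|R|}_{\nu_\lambda}$. The bound on $p$ is trivial for $\lambda\le C_1$, so assume $\lambda>C_1$ and choose $\theta=C_1/\lambda$. Then $b\asymp\lambda$ and $a\lesssim\lambda^{3/2}$.

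Take $w=m$ in \eqref{eq:res}. By \eqref{eq:transfer}, the last term equals
\[
\frac\beta n\,\E\bigl[h^TMGm+m^TMGh\bigr]-2\,\E\tr(MGS).
\]
By Lemma~\ref{lem:conc}, its first part is $\simeq\chi\,\E\,m^TGm/n+b\,\E|m|^2/n$. Hence
\begin{equation}\label{eq:key}
(1+b)\,\E\frac{|m|^2}{n}\simeq(1+\theta-\chi)\,\E\frac{m^TGm}{n}+2\,\E\tr(MGS).
\end{equation}
Since $m^TGm\le\av{x^TGx}_{\nu_\lambda}$, the first term on the right is $O(\theta\lambda^{3/2})=O(\sqrt\lambda)$. For the second, \eqref{eq:S} gives
\[
|\tr(MGS)|\le\|S^{1/2}MG^{1/2}\|_F\,\|G^{1/2}S^{1/2}\|_F\le\bigl(\lambda^{-1}\tr(MGM)\tr(GS)\bigr)^{1/2}.
\]
Now $\tr(MGM)=\av{R\,x^TGy/n}_{\nu_\lambda}$ and $|x^TGy|/n\le|x|_G|y|_G$. By Lemma~\ref{lem:conc}, $\E\tr(MGM)\le ap$ up to a negligible error. Also $\E\tr(GS)\simeq b$. Thus \eqref{eq:key} yields
\[
\E|m|^2/n\lesssim\lambda^{-1/2}+\lambda^{-1/4}\sqrt p .
\]
The first part of Lemma~\ref{lem:pairs} gives $p\le\E|m|^2/n+C\sqrt\tau$, and $\sqrt\tau\le\lambda^{-1/2}$. It follows that $p\lesssim\lambda^{-1/2}$.

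The minimum value defining $\nu_\lambda$ vanishes at $\lambda=0$, and its derivative in $\lambda$ is $\beta|m|^2/2n$. Since $\E|m|^2/n\le p$, we conclude that $\E\,\KL(\nu_\lambda\|D)\lesssim\beta\int_0^\lambda u^{-1/2}du\lesssim\beta\sqrt\lambda$. \qed

\appendix
\section{Lemmas on the Free Energy}\label{app:parisi}
\subsection{The Zero-Field Parisi Solution}
Let $\mu_\beta$ be the zero-field Parisi measure. Put $\gamma(s)=\beta\mu_\beta([0,s])$, with $\gamma(s)=0$ for $s<0$, and $\Gamma(s)=\int_0^s\gamma$. For $s\le1$, let $\Phi$ solve
\[
\Phi_s+\tfrac12(\Phi_{zz}+\gamma\Phi_z^2)=0,\qquad\Phi(1,z)=\tau\log(2\cosh\beta z).
\]
Then $\Par=\Phi(0,0)-\frac12\int_0^1s\gamma(s)\,ds$. The function $\Phi(s,\cdot)$ is even, convex and $1$-Lipschitz. For a Brownian motion $W$, let $dX_s=\gamma(s)u_s\,ds+dW_s$ with $X_0=0$, where $u_s=\Phi_z(s,X_s)$. Put $v_s=\Phi_{zz}(s,X_s)$.

\begin{fact}\label{fact:parisi}
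The following hold for $\beta\ge2$.
\begin{enumerate}
\item The support of $\mu_\beta$ is an interval $[0,q]$. Moreover, $du_s=v_s\,dW_s$, and $\E u_s^2=s$ and $\E v_s^2=1$ for $s\in[0,q]$ \cite[Theorem 1.1, Lemmas 2.5 and 2.6]{Lop}.
\item $X_q$ has density $\cosh(\beta z)w(z)$, with $w$ even and log-concave \cite[(1.16) and Proposition 4.1]{Lop}.
\item $\Gamma(1)=1$, and $\E v_s=1-\Gamma(s)$ for $s\in[0,q]$. On an interval $[0,c]$ we have $\gamma(s)\asymp s$, with constants independent of $\beta$ \cite[Section 1.2, Step 4, and Lemma 7.2]{ALa}.
\end{enumerate}
\end{fact}

In particular, $\Gamma(s)\asymp s^2$ on $[0,1]$ and $\gamma\le4$ on $(-\infty,3/4]$. Since $|\Phi_z|\le1$, parabolic smoothing bounds the first four $z$-derivatives of $\Phi$ by absolute constants for $s\le1/2$. Using the equation, evenness and $\Phi_{zz}(0,0)=1$, we get for $|s|\le1/2$
\begin{equation}\label{eq:taylor}
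\Phi_{zz}(s,z)=1+O(|s|+z^2),\qquad\Phi(s,z)=\Phi(0,0)+\tfrac12(z^2-s)+O(s^2+z^4).
\end{equation}

On $[q,1]$ we have $\Phi(s,z)=\Phi(1,z)+\beta(1-s)/2$. Hence $u_q=\tanh\beta X_q$, and
\[
1-q=\int\frac{w(z)}{\cosh\beta z}\,dz,\qquad\tau^2=\tau^2\,\E v_q^2=\int\frac{w(z)}{\cosh^3\beta z}\,dz .
\]
Both $w$ and $\cosh^{-2}\beta z$ decrease in $|z|$, so they are positively correlated under the probability density proportional to $1/\cosh\beta z$. This gives $1-q\le2\tau^2$.

Let $\mathsf H(u)$ be the entropy of a random sign with mean $u$, so that $\mathsf H(\tanh y)=\log(2\cosh y)-y\tanh y$. On $[0,q]$, It\^o's formula gives $\frac{d}{ds}\E[\Phi(s,X_s)-u_sX_s]=-\frac12s\gamma(s)-(1-\Gamma(s))$. Integrating,
\begin{equation}\label{eq:P}
\Par=\int_0^q(1-\Gamma)+\tau\,\E\,\mathsf H(u_q)+\frac\beta4(1-q)^2 ,
\end{equation}
and the last term is at most $\tau^3$.

\begin{fact}[Guerra--Talagrand bound \cite{Gue,Tal,Pan}]\label{fact:guerra}
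Let $K\succ0$ be a $k\times k$ matrix, let $\sigma\in\R^k$, and let $\mathcal S\ne\emptyset$ be the set of $k$-tuples of configurations with $(x^i\cdot x^j/n)_{i,j}=Q$. On an interval $[s_0,1]$, let $\Sigma(s)$ be a piecewise linear matrix path from $0$ to $KQK$ with $\dot\Sigma\succeq0$, and let $\zeta(s)\in[0,\beta]$ be nondecreasing. Let
\[
\Psi_s+\tfrac12\tr(\dot\Sigma\nabla^2\Psi)+\tfrac\zeta2\nabla\Psi^T\dot\Sigma\nabla\Psi=0,\qquad\Psi(1,z)=\sum_i\Phi(1,z_i).
\]
Then, with $Z\sim\mathcal N(0,1)$,
\[
\frac\tau n\E\log\sum_{\mathcal S}e^{\beta(\frac12\sum_{i,j}K_{ij}(x^i)^TJx^j+\sum_i\sigma_ih\cdot x^i)}
\le\E\Psi(s_0,Z\sigma)-\frac14\int\zeta\,d\tr\bigl[(K^{-1}\Sigma)^2\bigr].
\]
\end{fact}

This is the usual bound for the vector spins $K^{1/2}(x^1_l,\dots,x^k_l)^T$ with the path $K^{-1/2}\Sigma K^{-1/2}$. The field is held fixed during the interpolation.

\subsection{Proof of Lemma~\ref{lem:free}}
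The upper bound follows from \eqref{eq:taylor} and Fact~\ref{fact:guerra} with $k=1$, $K=1$, $\Sigma(s)=s$ and $\zeta=\gamma$.

For the lower bound, we construct $(J,h)$ together with a good product measure. Split $[0,q]$ into consecutive intervals $I_0,\dots,I_T$ of lengths $l_0,\dots,l_T$ as follows. Put $l_{-1}=\tau^2$ and $\eta=\tau^{4/3}$. Let $l_k=l_{k-1}/(1+\eta)$ until the first index $k_0$ with $l_{k_0}\le\tau^3$. These intervals cover $[0,q_0]$, where $q_0=(\tau^2-l_{k_0})/\eta\le\tau^{2/3}$. Split the remainder into equal intervals with length between $l_{k_0}/2$ and $l_{k_0}$. Then $T\lesssim\beta^3$.

Take $n$ independent copies of $(W,u)$. Let $\Delta_k\in\R^n$ and $\sqrt{l_k}\,g_k\in\R^n$ be the increments of $u$ and of $W$ over $I_k$. Let $g_{T+1}$ be another independent standard Gaussian vector. Let $f_0,\dots,f_T$ be the Gram--Schmidt orthonormalization of $\Delta_0,\dots,\Delta_T$, and let $P_k$ project onto the orthogonal complement of $f_0,\dots,f_k$, with $P_{-1}=I$. With an independent GOE matrix $\tilde J$ and independent $d_k\sim\mathcal N(0,2/n)$, set $h=g_0$ and
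\[
J=P_T\tilde JP_T+\sum_{k=0}^T\Bigl[\frac{f_k(P_kg_{k+1})^T+(P_kg_{k+1})f_k^T}{\sqrt n}+d_kf_kf_k^T\Bigr].
\]
Condition on the paths up to the end of $I_k$. This fixes $f_k$ and $P_k$, and leaves $g_{k+1}$ standard Gaussian. By backward induction on $k$, the terms with index at least $k$, together with $P_T\tilde JP_T$, form a GOE matrix on the range of $P_{k-1}$. So $J$ is a GOE matrix independent of $h$.

Let $m=\sum_k\Delta_k\in[-1,1]^n$. Its coordinates are independent copies of $u_q$. By Chebyshev's inequality and Fact~\ref{fact:parisi}, with probability $1-o(1)$ we have, for all $j,k\le T$,
\[
\frac{\Delta_j\cdot\Delta_k}{n}\simeq l_k\mathbf 1_{j=k},\qquad
\frac{\Delta_j\cdot g_k}{n}\simeq\frac{\mathbf 1_{j=k}}{\sqrt{l_k}}\int_{I_k}(1-\Gamma),\qquad
\frac{\Delta_j\cdot g_{T+1}}{n}\simeq0,\qquad d_k\simeq0 .
\]
Since $T$ and $1/l_k$ are polylogarithmic in $n$, the norm of $f_k-\Delta_k/\sqrt{nl_k}$ is then negligible. As $P_Tm=0$,
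\begin{align*}
\frac{\frac12m^TJm+\tau h\cdot m}{n}&\simeq\sum_{k=0}^T\sqrt{\frac{l_{k-1}}{l_k}}\int_{I_k}(1-\Gamma)\\
&\ge\int_0^q(1-\Gamma)+(\sqrt{1+\eta}-1)\,q_0\,(1-\Gamma(q_0))
\ \ge\ \int_0^q(1-\Gamma)+\frac{\tau^2}2-C\tau^3 .
\end{align*}
Apply the Gibbs variational principle to the product measure with mean $m$. The log partition function is at least $\frac\beta2m^TJm+h\cdot m+\sum_i\mathsf H(m_i)-\beta\sum_i|J_{ii}|$. By \eqref{eq:P}, $\tau/n$ times this is at least $\Par+\tau^2/2-C\tau^3$ with probability $1-o(1)$. Concentration of the free energy gives the same bound for $F(\tau)$. \qed

\subsection{Proof of Lemma~\ref{lem:pairs}}
For an attainable overlap $r$ and $|\kappa|\le1/10$, let
\[
F_2(r,\kappa)=\frac\tau n\E\log\sum_{x,y:\,R=r}\exp\Bigl(\beta\bigl(\tfrac12x^TJx+\tfrac12y^TJy+\kappa x^TJy\bigr)+h\cdot(x+y)\Bigr).
\]
Let $\mathcal E(r)=\int_0^r(1-\Gamma(|s|))\,ds$, which is an odd function. We claim that
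\begin{align}
F_2(r,\kappa)&\le2\Par+\tau^2+2\kappa\mathcal E(r)+C(\kappa^2+\tau^4),\label{eq:two}\\
F_2(r,0)&\le2\Par+\tau^2-c\tau^2r^2+C\tau^4\qquad\text{if }r<0.\label{eq:neg}
\end{align}

\paragraph{The path.} Use Fact~\ref{fact:guerra} with $K=\bigl(\begin{smallmatrix}1&\kappa\\\kappa&1\end{smallmatrix}\bigr)$ and $Q=\bigl(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\bigr)$. Then
\[
KQK=\begin{pmatrix}1+d&p+d\\p+d&1+d\end{pmatrix},\qquad d=2\kappa r+\kappa^2,\qquad p=1-(1-\kappa)^2(1-r).
\]
The substitution $y\mapsto-y$ negates $r$, $\kappa$ and $p+d$, and preserves $\kappa\mathcal E(r)$. So we may assume $p+d\ge0$, provided we allow both field vectors $\sigma=(\tau,\pm\tau)$. Note that $r\ge-C|\kappa|$ and $p=r+O(|\kappa|)$.

Let $s_0=-d$. On $[-d,p)$, take $\dot\Sigma=\bigl(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\bigr)$ and $\zeta=\gamma/2$. On $[p,1]$, take $\dot\Sigma=I$ and $\zeta=\gamma$.

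\paragraph{The first term.} Let $\Xi(s,z)=\Phi(s,z_1)+\Phi(s,z_2)$. Then $\Psi=\Xi$ on $[p,1]$. On $[-d,p]$, the function $\Xi$ solves the equation of $\Psi$ with right-hand side $-\frac\gamma4(\Phi_z(s,z_1)-\Phi_z(s,z_2))^2$. The difference $\Xi-\Psi$ therefore solves a linear equation, and the Feynman--Kac formula gives
\begin{equation}\label{eq:fk}
(\Xi-\Psi)(-d,z)=\frac14\,\E\int_{-d}^p\gamma(s)\bigl(\Phi_z(s,z_1+Y_s)-\Phi_z(s,z_2+Y_s)\bigr)^2ds\ge0 .
\end{equation}
Here $Y$ starts at $0$ and is a Brownian motion plus a drift bounded by $\gamma$. By \eqref{eq:taylor},
\begin{equation}\label{eq:first}
\E\Psi(-d,Z\sigma)\le\E\,\Xi(-d,Z\sigma)=2\Phi(0,0)+\tau^2+d+O(\kappa^2+\tau^4).
\end{equation}

\paragraph{The second term.} Let $U(t)=\int_0^1(s-t)_+\gamma(s)\,ds$, which is $1$-Lipschitz. In the basis $(1,\pm1)$, the matrix $K$ has eigenvalues $1\pm\kappa$. The matrix $\Sigma(s)$ has eigenvalues $2(s+d)-(s-p)_+$ and $(s-p)_+$. Hence
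\begin{align*}
\frac14\int\zeta\,d\tr\bigl[(K^{-1}\Sigma)^2\bigr]&=\frac{U(-d)-U(p)/2}{(1+\kappa)^2}+\frac{U(p)/2}{(1-\kappa)^2}\\
&=U(-d)-2\kappa\bigl(U(-d)-U(p)\bigr)+O(\kappa^2).
\end{align*}
Since $\Gamma(1)=1$, we have $U(-d)\ge U(0)+d$ and $U(-d)-U(p)=\mathcal E(r)+O(|\kappa|)$. Subtracting from \eqref{eq:first} proves \eqref{eq:two}, because $2\Par=2\Phi(0,0)-U(0)$.

\paragraph{Negative overlap.} If $\kappa=0$ and $r<0$, the substitution gives $d=0$, $p=|r|$ and $\sigma=(\tau,-\tau)$. Choose a small constant $s_1$ such that $\Phi_{zz}\ge1/2$ for $0\le s\le s_1$ and $|z|\le4\sqrt{s_1}$. For such $s$, we have $|Y_s|\le3\sqrt{s_1}$ with probability at least $1/2$. On that event, if $|Z|\le1$ and $\tau\le\sqrt{s_1}$, the square in \eqref{eq:fk} is at least $\tau^2Z^2$. So \eqref{eq:first} improves by $c\tau^2\Gamma(\min(|r|,s_1))\gtrsim\tau^2r^2$. This proves \eqref{eq:neg}.

\paragraph{Conclusion.} Put $\kappa=\tau^{3/2}$. By Fact~\ref{fact:conc}, with probability $1-e^{-cn^{4/5}}$ the random free energies whose means are $F(\tau)$, $F_2(r,0)$ and $F_2(r,\kappa)$ all lie within $n^{-1/10}$ of those means. Recall that $2F(\tau)\ge2\Par+\tau^2-C\kappa^2$. On this event, for a large constant $C'$, \eqref{eq:neg} gives $D^{\otimes2}(R=r)\le e^{-\beta n\kappa^2}$ whenever $r<-C'\sqrt\tau$. Likewise, \eqref{eq:two} and Markov's inequality applied to $e^{\beta\kappa x^TJy}$ give
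\[
D^{\otimes2}\bigl(R=r,\ x^TJy/n\ge2\mathcal E(r)+C'\kappa\bigr)\le e^{-\beta n\kappa^2}.
\]
Sum over the $n+1$ values of $r$. Since $\Gamma(s)\asymp s^2$, we have $\mathcal E(r)\le r-c|r|^3+C\tau^{3/2}$ for all $r\ge-C'\sqrt\tau$, and the lemma follows. \qed

\section{A Lower Bound from Rare Instances}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal B$ be the set of instances on which the estimator fails, and let $L=\tau\log(20N)$. Draw $(J,h)$ and $x\sim D$, and put $\rho(y)=\frac1n\sum_{j\ne1}x_jy_j$. Call the triple $(J,h,x)$ \emph{good} if
\[
|h_1|+\Bigl|\sum_{j\ne1}J_{1j}x_j\Bigr|+\frac{\beta|h\cdot x|}{n}\le C
\qquad\text{and}\qquad D\bigl(y:\ y_1=x_1,\ \rho(y)\ge\tfrac12\bigr)\ge\tfrac12 .
\]
The first condition holds with probability at least $3/4$, by Lemmas~\ref{lem:conc} and~\ref{lem:chi}, symmetry between sites, and $\E\|J\|^2\lesssim1$. So does the second, by Markov's inequality, because integration by parts gives $2\Pr[y_1\ne x_1]=\E\av{1-R}_D=\tau\chi\le2\tau$.

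For $k\in\{0,1\}$, modify the instance as follows. For each $j\ne1$, add $Lx_1x_j/n$ to $J_{1j}=J_{j1}$ and $\beta Lx_j/n$ to $h_j$. Add $kx_1$ to $h_1$. The log-weight of a configuration $y$ increases by
\begin{equation}\label{eq:plant}
\beta L(1+x_1y_1)\rho(y)+kx_1y_1 .
\end{equation}
For a good triple, both modified models give the event $y_1\ne x_1$ probability at most $2e^{-\beta L}=1/(10N)$. They agree conditionally on $y_1=x_1$. So their $N$-sample laws are within $1/10$ in total variation, while their values of $h_1$ differ by $1$. At least one of them lies in $\mathcal B$. Hence there is a fixed $k$ such that, with probability at least $1/4$, the triple is good and modification $k$ lies in $\mathcal B$.

Let $\xi$ be the standard Gaussian vector underlying $(J,h)$, let $\varphi$ be its density, and write the modification as $\xi+v(x)$. For a good triple, $|v|^2\lesssim(1+L)^2$ and $|\xi\cdot v|\lesssim1+L$, so $\varphi(\xi)\le e^{C(1+L)^2}\varphi(\xi+v)$. Also $D_\xi(x)\le D_{\xi+v}(x)$, because \eqref{eq:plant} is maximized at $y=x$. Translating $\xi$ separately for each $x$ gives
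\[
\frac14\le e^{C(1+L)^2}\sum_x\int_{\mathcal B}\varphi(\xi)D_\xi(x)\,d\xi=e^{C(1+L)^2}\Pr[\mathcal B].\qedhere
\]
\end{proof}
\end{document}
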